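\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\B{\mathcal{B}}
\def\M{\mathscr{M}_\lambda}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{On Unlimited Sampling with Vanishing Oversampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shannon's theorem asks for one sample per Nyquist interval. The unlimited sampling theorem, which recovers a bandlimited signal from samples reduced modulo $2\lambda$, asks for $2\pi e$, and its best refinements still oversample by a fixed factor. We show that the excess can be made negligible for noiseless samples of real, bounded signals, recovered up to a constant. Let the amplitude be at most $\rho\lambda$, with $\rho\ge4$. To unfold $2N+1$ consecutive Nyquist samples, $N\ge\log\rho$, we prove that $\Theta(\sqrt{N\log\rho})$ extra modulo samples are necessary and sufficient. The algorithm is explicit and needs neither decay nor unfolded initial values. On the whole line, the Nyquist grid with barely more than $\sqrt R$ suitably placed extra instants in $[-R,R]$ serves all amplitudes at once, whereas boundedly many extra instants between consecutive squares never do. Finally, if all instants may be chosen freely, depending on $N$, $\rho$ and $\varepsilon$, then $2N+O(\log^4(N\rho/\varepsilon))$ modulo samples identify the signal on $2N$ Nyquist intervals to accuracy $2\lambda\varepsilon$.
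\end{abstract}

\section{Introduction}

Shannon's sampling theorem sets the price of digitizing a function bandlimited to $[-\pi,\pi]$ at one sample per unit time. It presumes that the analog-to-digital converter (ADC) can record any amplitude. A self-reset ADC instead wraps its input into $[-\lambda,\lambda)$, and so discards an integer with every sample. We ask how many further samples it takes to win these integers back.

\subsection{Unlimited Sampling and an Oversampling Bottleneck}

Bhandari, Krahmer and Raskar \cite{BKR,BKR2} proved that modulo samples with period $T\le1/(2\pi e)$ determine the signal up to a multiple of $2\lambda$. Their decoder uses finite differences and a bound on the amplitude. Yan et al.\ \cite{Yan} relaxed the condition for this method to $T<1/\pi$. For signals of finite energy, every $T<1$ gives uniqueness \cite{BK,RO}. Romanov and Ordentlich \cite{RO} reach these rates constructively, by linear prediction from a tail that is known to be unfolded. Romero and Shafkulovska \cite{RS} recently extended finite-energy uniqueness to all separated sets of lower Beurling density above one.

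All these guarantees spend a number of excess samples proportional to the length of the record. The excess cannot simply be dropped, since at $T=1$ the function $2\lambda\sinc t$ has the same modulo samples as zero. To our knowledge, the range between no excess and linear excess has not been studied.

\subsection{A Solution via Sparse Extra Samples}

Our starting point is that a burst of $m$ extra samples makes the Nyquist samples predictable out to a distance of order $m^2$. Our contributions, all for noiseless samples of real signals bounded by $\rho\lambda$, $\rho\ge4$, are the following.
\begin{enumerate}
\item We determine, up to absolute constants, the number of extra samples needed to unfold $2N+1$ Nyquist samples. For $N\ge\log\rho$ it is $\sqrt{N\log\rho}$ (Theorem~\ref{thm:finite}).
\item We recover every bounded bandlimited signal from one fixed subset of $\frac14\Z$ of asymptotic density one. For extra samples added to the Nyquist grid with a regular growth law, the transition occurs at the density of the squares (Theorem~\ref{thm:line}).
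\item We show that the square root is the cost of keeping the grid. With freely placed, amplitude-dependent instants, a polylogarithmic excess suffices for identification on an interval to a prescribed accuracy (Theorem~\ref{thm:free}).
\end{enumerate}

Several tools are borrowed. Unfolding by prediction comes from \cite{OTHSW,RO}, and Chebyshev predictors from \cite{RO}. Placing zeros at the nearest integers and damping the rest by Chebyshev polynomials is a device from approximate inclusion--exclusion \cite{KLS}. Our pigeonhole argument is of Siegel's type; compare \cite{BEK} and the short-vector argument of \cite{RS}. We also use successive rounding as in sigma-delta quantization \cite{Gun}, and Newman's product \cite{New}.

\section{Modulo Samples at the Nyquist Rate}

Let $\B$ be the space of bounded real functions with spectrum in $[-\pi,\pi]$. It contains the real finite-energy signals of \cite{BKR}, as well as signals that never decay. We use three standard facts \cite{Boas}.
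\begin{itemize}
\item A bounded function with this spectrum, real or complex, is entire and obeys $|f(z)|\le\|f\|_\infty e^{\pi|\im z|}$.
\item Bernstein's inequality holds: $\|f'\|_\infty\le\pi\|f\|_\infty$.
\item Closed balls of $\B$ are compact under locally uniform convergence.
\end{itemize}
We write $\sinc t=\sin(\pi t)/(\pi t)$. The letters $c,C$ denote positive constants, absolute unless stated otherwise, which may change from line to line.

Let $\M(x)$ be the point of $[-\lambda,\lambda)$ congruent to $x$ modulo $2\lambda$. We observe $y(t)=\M(g(t))$ for $t$ in a set $X$, where $g\in\B$ and $\|g\|_\infty\le\beta$. The dynamic range is $\rho=\beta/\lambda$. Enlarging $\beta$ if needed, we assume $\rho\ge4$ throughout. A sample can be unfolded from any good enough prediction $p$:
\begin{equation}\label{eq:unfold}
|g(t)-p|<\lambda\quad\Longrightarrow\quad g(t)=p+\M(y(t)-p).
\end{equation}
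Two signals have the same modulo samples on $X$ exactly when $f=(g_1-g_2)/2\lambda$ is integer-valued on $X$. Here $\|f\|_\infty\le\rho$, and every such $f$ arises from the pair $\pm\lambda f$. Uniqueness is therefore a question about integer-valued elements of $\B$.

Each extra sample ties the Nyquist samples together by a linear relation.

\begin{proposition}[Residue Identity]\label{prp:res}
Let $f\in\B$ and let $E\subset\R\setminus\Z$ be finite. Let $\psi$ be a rational function whose poles are simple and lie in $E$, with $\psi(z)=O(|z|^{-2})$ at infinity. Then
\begin{equation}\label{eq:res}
\sum_{k\in\Z}(-1)^k\psi(k)f(k)+\sum_{\xi\in E}\frac{\pi\Res_\xi\psi}{\sin\pi\xi}\,f(\xi)=0 .
\end{equation}
\end{proposition}

Proofs not given in the text are in the appendix. With $\psi(z)=1/((z-t)(z-\xi))$, the identity expresses $f(t)$ through the values of $f$ on $\Z$ and at one point $\xi\notin\Z$. So once the samples are unfolded, the signal is known.

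\section{Sufficiency Conditions and Sampling Theorems}

We address three questions in turn.
\begin{itemize}
\item[Q1:] \emph{How many extra samples unfold a finite record of Nyquist samples, and by what algorithm?}
\item[Q2:] \emph{How sparse can they be if one sampling set must serve every amplitude?}
\item[Q3:] \emph{What is gained by moving the Nyquist samples as well?}
\end{itemize}

\subsection{A Square-Root Law for Finite Records}

We unfold a short burst first, and then enlarge the unfolded window by one Nyquist sample at a time. For the second stage we need a function $\psi$ in \eqref{eq:res} that equals one at the next integer and is negligible at all other integers outside the window.

Let $L,q,N$ be positive integers with $L,q\le N$, and set
\begin{equation}\label{eq:m}
d=\big\lceil9\sqrt{N/q}\,\big\rceil,\qquad m=(q+2)d\le30\sqrt{qN}.
\end{equation}
Let $E\subset[-L/2,L/2]\setminus\Z$ have $m$ elements. With $\mathsf T_d$ the Chebyshev polynomial of degree $d$, define
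\begin{align}
\chi(t)&=\frac{3L}{d^2(t-L)}\left(1-\mathsf T_d\Big(\frac{t+2L}{2t+L}\Big)\right),\notag\\
\psi_L(t)&=\chi(t)^{q+2}\prod_{j=1}^q\frac{L+j-t}{j}\prod_{\xi\in E}\frac{(2t+L)(L-\xi)}{3L(t-\xi)}.\label{eq:psi}
\end{align}

\begin{lemma}\label{lem:pred}
The function $\psi_L$ satisfies the hypotheses of Proposition~\ref{prp:res}. Moreover $\psi_L(L)=1$ and
\[
\sum_{|k|\ge L,\ k\ne L}|\psi_L(k)|\le\tfrac14e^{-q}.
\]
\end{lemma}

Inserting $\psi_L$ into \eqref{eq:res} yields the predictor
\[
\mathsf P_Lf=(-1)^{L+1}\bigg(\sum_{|k|<L}(-1)^k\psi_L(k)f(k)+\sum_{\xi\in E}\frac{\pi\Res_\xi\psi_L}{\sin\pi\xi}f(\xi)\bigg).
\]
Define $\mathsf P_{-L}f$ by applying the same construction to $f(-t)$ and $-E$. Both predictors use only $E$ and the integers $|k|<L$, and
\begin{equation}\label{eq:pred}
|f(\pm L)-\mathsf P_{\pm L}f|\le\tfrac14e^{-q}\|f\|_\infty,\qquad f\in\B .
\end{equation}

For the first stage we use the finite differences of \cite{BKR,Yan}, in the following known form.

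\begin{lemma}\label{lem:burst}
Consider an arithmetic progression with step $h$. Suppose that $h\le1/(4\rho)$, or that $h=1/4$ and there are at least $8\rho$ points. Then the values of $g$ on it can be computed from their modulo samples, up to a common element of $2\lambda\Z$.
\end{lemma}

Take $q=\lceil\log\rho\rceil$ and $m$ from \eqref{eq:m}. Either of two bursts $S$ will do.
\begin{itemize}
\item \emph{Tight burst:} $S=\{0,h,\dots,mh\}$ with $h=\min\{\frac1{4\rho},\frac1{2m}\}$. Put $\ell=0$ and $E=S\setminus\{0\}$.
\item \emph{Quarter-step burst:} $S=\frac14\Z\cap[-\ell,\ell]$ with an integer $\ell\ge\max\{\rho,m/3\}$. At least $3\ell$ non-integer points of $S$ lie in $[-\ell/2,\ell/2]$. Let $E$ consist of $m$ of them.
\end{itemize}
Lemma~\ref{lem:burst} gives the values on $S$ of $\tilde g=g-g(0)+y(0)$. This function has the same modulo samples as $g$, and $\|\tilde g\|_\infty\le3\beta$. For $\ell<L\le N$ we have $E\subset[-L/2,L/2]$, so the error in \eqref{eq:pred} for $\tilde g$ is at most $\frac34\beta e^{-q}<\lambda$. By \eqref{eq:unfold} and induction on $L$, Algorithm~\ref{alg} is exact.

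\begin{algorithm}[t]
\caption{Unfolding Nyquist Samples from One Burst}\label{alg}
\KwData{$y$ on $\{-N,\dots,N\}\cup S$, and $\beta\ge\|g\|_\infty$.}
\KwResult{$\tilde g(k)$ for $|k|\le N$, where $\tilde g-g$ is a constant in $2\lambda\Z$.}
Compute $\tilde g$ on $S$ by Lemma~\ref{lem:burst}, with $\tilde g(0)=y(0)$\;
\For{$L=\ell+1,\dots,N$}{
$\tilde g(\pm L)=\mathsf P_{\pm L}\tilde g+\M\big(y(\pm L)-\mathsf P_{\pm L}\tilde g\big)$\;}
\end{algorithm}

No placement of the extra samples, inside or outside the record, does essentially better.

\begin{proposition}\label{prp:lower}
There is an absolute $c_*>0$ with the following property. Let $N\ge\log\rho$ be an integer, and let $E\subset\R$ have fewer than $c_*\sqrt{N\log\rho}$ elements. Then some $f\in\B\cap L_2$ with $\|f\|_\infty\le\rho$ vanishes on $E\cup\{0\}$, is integer-valued on $\{-N,\dots,N\}$, and is nonzero at an integer in $[1,N/2]$.
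\end{proposition}

Together, the algorithm and this proposition prove our main result.

\begin{theorem}[Square-Root Law]\label{thm:finite}
Let $\rho\ge4$ and let $N\ge\log\rho$ be an integer. Let $m^*(N,\rho)$ be the least size of a set $E\subset\R$ such that the modulo samples on $\{-N,\dots,N\}\cup E$ determine $(g(k))_{|k|\le N}$, up to a common multiple of $2\lambda$, among all $g\in\B$ with $\|g\|_\infty\le\rho\lambda$. Then
\[
c_*\sqrt{N\log\rho}\ \le\ m^*(N,\rho)\ \le\ 30\sqrt{N\lceil\log\rho\rceil}.
\]
Algorithm~\ref{alg} attains the upper bound. The lower bound holds even for signals of finite energy. If the extra instants must lie in $\frac14\Z$, then $O(\sqrt{N\log\rho}+\rho)$ of them suffice.
\end{theorem}

\subsection{One Sampling Set for All Amplitudes}

The burst above depends on $\rho$, whereas the sampler of \cite{BKR} does not. Call $X$ \emph{unlimited} if the modulo samples on $X$ determine every $g\in\B$ up to a constant in $2\lambda\Z$. We obtain such a set by repeating bursts at growing distances. Write $n_E(R)=\#(E\cap[-R,R])$.

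Let $M\ge0$ be nondecreasing with $\limsup_{R\to\infty}M(R)/\sqrt R=\infty$. Put $R_0=0$ and choose integers $R_j\ge\max\{4R_{j-1},4j^2\}$ with $M(R_j)\ge24j\sqrt{R_j}$. Set $\ell_j=\lceil j\sqrt{R_j}\,\rceil$, so that $\ell_j\le2j\sqrt{R_j}\le R_j$. Let $E$ consist of the non-integer points of the bursts $\frac14\Z\cap[R_j,R_j+2\ell_j]$, $j\ge1$. Then $n_E(R)=0$ for $R<R_1$, and for $R_j\le R<R_{j+1}$,
\[
n_E(R)\le6(\ell_1+\dots+\ell_j)\le24j\sqrt{R_j}\le M(R).
\]
Given $\rho$, run Algorithm~\ref{alg} with the origin moved to $R_j+\ell_j$ and with $N=3R_j$. The conditions $q\le N$ and $\ell_j\ge\max\{\rho,m/3\}$ hold for all large $j$. The output gives $g-g(0)$ on the burst and at all integers in $[-R_j,R_j]$. Letting $j\to\infty$ and using Proposition~\ref{prp:res} recovers $g-g(0)+y(0)$ everywhere. This proves part (a) below.

\begin{theorem}[Unlimited Sampling at the Nyquist Density]\label{thm:line}
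Let $E$ denote a locally finite subset of $\R\setminus\Z$.
\begin{enumerate}
\item[(a)] For every nondecreasing $M\ge0$ with $\limsup M(R)/\sqrt R=\infty$, there is $E\subset\frac14\Z$ with $n_E\le M$ such that $\Z\cup E$ is unlimited. Given any bound on $\|g\|_\infty$, recovery is constructive.
\item[(b)] If $n_E(R)/\sqrt R\to\infty$, then $\Z\cup E\cup\{\tau\}$ is unlimited for all but countably many $\tau\in\R$.
\item[(c)] If $\sup_j\#\{\xi\in E:j^2\le|\xi|<(j+1)^2\}<\infty$, then $\Z\cup E$ is not unlimited.
\end{enumerate}
\end{theorem}

For example, let $a\ge1$ and add to $\Z$ the instants $\lfloor j^a\rfloor+\frac12$, $j\ge1$, and one generic $\tau$. The resulting set is unlimited if and only if $a<2$. Part (a) keeps the conclusion of \cite{BKR}, and its use of $\beta$ in the decoder only, while the number of samples in $[-R,R]$ falls from $4\pi eR$ to, say, $2R+O(\sqrt R\log\log R)$. The counterexample in (c) is bounded but need not have finite energy.

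\subsection{Leaving the Nyquist Grid}

If all instants are free, we can group them into tight clusters. Each cluster unfolds up to an offset, and one unknown integer remains for each gap between clusters. Small displacements of the clusters rank the gaps, so that a jump across a gap of low rank would force an excessive amplitude in a gap of higher rank. The jumps are then excluded rank by rank.

\begin{theorem}\label{thm:free}
Let $N\ge1$, $\rho\ge4$ and $0<\varepsilon\le1$. There is a set $X$, depending on $N,\rho,\varepsilon$, with
\[
\#X\le2N+C\log^4(N\rho/\varepsilon)
\]
and the following property. If $g_1,g_2\in\B$ are bounded by $\rho\lambda$ and have the same modulo samples on $X$, then $|g_1-g_2-2\lambda\nu|\le2\lambda\varepsilon$ on $[-N,N]$ for some $\nu\in\Z$.
\end{theorem}

This is an identifiability statement. The spacing inside the clusters comes from a compactness argument, and we give no algorithm for it.

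\subsection{Numerical Illustration}

We evaluate \eqref{eq:m} for $\rho=20$, the dynamic range in the experiment of \cite{BKR}, and $N=10^6$. Then $q=3$, $d=5197$ and $m=25985$. The tight burst adds $1.3\%$ to the Nyquist count, and the quarter-step burst adds $2.6\%$. The conditions of \cite{BKR} and \cite{Yan} multiply that count by about $17.1$ and $3.14$. These figures are guarantees in exact arithmetic, not simulations.

\section{Conclusions}

Without noise, modulo folding requires no fixed oversampling factor. If the Nyquist grid is kept, its cost on a finite record is $\Theta(\sqrt{N\log\rho})$ extra samples, and slightly more than square-root growth serves all amplitudes. With freely placed instants the cost is at most polylogarithmic.

Our predictors can have very large weights, and we claim no robustness to noise. We also leave open the sharp constant in Theorem~\ref{thm:finite}, the best power of the logarithm in Theorem~\ref{thm:free}, and whether Theorem~\ref{thm:line}(c) holds under the weaker hypothesis $n_E(R)=O(\sqrt R)$.

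\appendix[Proofs]

\subsection{Proof of Proposition~\ref{prp:res}}
On the square with vertices $(n+\frac12)(\pm1\pm\ii)$ we have $|\sin\pi z|\ge ce^{\pi|\im z|}$, and hence
\begin{equation}\label{eq:square}
|f(z)/\sin\pi z|\le C\|f\|_\infty .
\end{equation}
The integral of $\pi f\psi/\sin\pi z$ over this square is therefore $O(1/n)$. Apply the residue theorem and let $n\to\infty$. \qed

\subsection{Proof of Lemma~\ref{lem:pred}}
Put $x=(t+2L)/(2t+L)$, so that
\[
1-x=\frac{t-L}{2t+L},\qquad 1+x=\frac{3(t+L)}{2t+L}.
\]
Since $\mathsf T_d(1)=1$ and $\mathsf T_d'(1)=d^2$, the function $(2t+L)^d\chi(t)$ is a polynomial of degree at most $d-1$, and $\chi(L)=1$. Hence $\psi_L(L)=1$, and $\psi_L(t)\prod_\xi(t-\xi)$ is a polynomial of degree at most $(q+2)(d-1)+q=m-2$. This gives the hypotheses of Proposition~\ref{prp:res}.

Let $t$ be real with $|t|\ge L$. Then $|x|\le1$, so
\[
|\chi(t)|\le\frac b{|t-L|},\qquad b=\frac{6L}{d^2}\le\frac{2qL}{27N}\le\frac2{27}\min\{q,L\}.
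\]
Each factor of the last product in \eqref{eq:psi} equals
\[
\Big(1+\frac{t-L}{3L/2}\Big)\Big/\Big(1+\frac{t-L}{L-\xi}\Big).
\]
As $0<L-\xi\le3L/2$, it has modulus at most one, both for $t\ge L$ and for $t\le-L$.

Now $\psi_L$ vanishes at $L+1,\dots,L+q$. For every other integer $k$ in the sum, put $s=|k-L|$. Either $k>L$ and $s>q$, or $k<0$ and $s\ge2L$. In both cases, for $1\le j\le q$,
\[
\frac{b\,|L+j-k|}{s}\le b\Big(1+\frac q{2L}\Big)\le\frac{2q}{27}\cdot\frac{L+q/2}{N}\le\frac q9 .
\]
Since $q!\ge(q/e)^q$, we get $|\psi_L(k)|\le b^2s^{-2}(e/9)^q$. The sum is thus at most
\[
b^2\Big(\frac1q+\frac1L\Big)\Big(\frac e9\Big)^q\le\frac{8q}{729}\Big(\frac e9\Big)^q\le\frac14e^{-q},
\]
because $q(e^2/9)^q<2$. \qed

\subsection{Proof of Lemma~\ref{lem:burst}}
Let $\gamma$ be the sequence of true samples and $\Delta$ the forward difference. Bernstein's inequality gives $\|\Delta^n\gamma\|_\infty\le(\pi h)^n\beta$. When this is below $\lambda$, we have $\Delta^n\gamma=\M(\Delta^ny)$. In the first case $n=1$ works.

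In the second case $n=\lceil5\log\rho\rceil\le3\rho$ works, since $(\pi/4)^5<1/e$. Suppose that $\Delta^{r+1}\gamma$ is known, where $1\le r<n$. Together with $\Delta^ry$, it fixes $\Delta^r\gamma$ up to a constant in $2\lambda\Z$. The sequence $\Delta^r\gamma$ has at least $5\rho$ entries, and their sum telescopes to at most $2\beta$ in modulus. Its mean therefore lies in $(-\lambda,\lambda)$, which selects the constant.

In both cases we obtain $\Delta\gamma$, and the claim follows. \qed

\subsection{Proof of Proposition~\ref{prp:lower}}
Let $m=\#E$. If $m=0$, take $f=\sinc(t-1)$. Otherwise $1\le m\le c_*N$, and we take $c_*\le1/32$. Put $G(t)=\prod_{\xi\in E}(t-\xi)$.

\emph{Good integers.} At most $m$ integers are at distance less than $1/2$ from $E$. Summing over the other integers $k$ gives, for each $\xi\in E$,
\[
\sum_k\log^+\frac N{|k-\xi|}\le2\sum_{j\ge1}\log^+\frac N{j-1/2}\le2\int_0^N\log\frac Nx\,dx=2N,
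\]
by convexity. Call such a $k$ \emph{good} if $1\le k\le N/2$ and $\sum_\xi\log^+(N/|k-\xi|)\le16m$. At most $m+N/8$ integers of $[1,N/2]$ are not good. Hence $V=\{k:k\text{ and }k+1\text{ are good}\}$ has at least $N/4-2m-2\ge N/8$ elements. For good $k$ and $|t|\le3N$,
\[
\Big|\frac{G(t)}{G(k)}\Big|\le\prod_\xi\Big(1+\frac{4N}{|k-\xi|}\Big)\le(5e^{16})^m .
\]

\emph{Corrections outside the record.} Let $a_j=N+j\lceil N/m\rceil\le3N$ for $1\le j\le m$, and let $D(t)=\prod_j(t-a_j)$. For good $k$, partial fractions give
\[
\phi_k(t):=\sinc(t-k)\frac{G(t)D(k)}{G(k)D(t)}=\sinc(t-k)+\sum_{j=1}^m\phi_k(a_j)\sinc(t-a_j).
\]
This function vanishes on $E$, because $\sinc(t-k)/D(t)$ is entire. We have $|D(k)/(a_j-k)|\le(3N)^{m-1}$ and
\[
|D'(a_j)|\ge(N/m)^{m-1}(j-1)!\,(m-j)!\ge N^{m-1}(2e)^{-m}.
\]
It follows that $|\phi_k(a_j)|\le C_0^m$ for an absolute $C_0\ge1$.

\emph{Pigeonhole.} Let $A=\lfloor\rho/4\rfloor\ge1$, so that $(A+1)^3>\rho$. For $n\in\Z^V$ put $f_n=\sum_{k\in V}n_k(\phi_k+\phi_{k+1})$. There are more than $\rho^{N/24}$ vectors $n\in\{0,\dots,A\}^V$. The points $(f_n(a_j))_j$ lie in $[-NAC_0^m,NAC_0^m]^m$. The number of cubes of side $A/m$ needed to cover this box is at most
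\[
(2NmC_0^m+1)^m\le e^{C(m^2+m\log N)}\le\rho^{2Cc_*N},
\]
where we used $\log N\le\sqrt{N\log\rho}$. For small $c_*$, two of the points share a cube. The difference $n\ne0$ of their vectors satisfies $|n_k|\le A$ and $|f_n(a_j)|\le A/m$.

For $0<t<1$, telescoping gives
\[
\sum_{k\in\Z}|\sinc(t-k)+\sinc(t-k-1)|=\frac{2\sin\pi t}{\pi t(1-t)}\le\frac8\pi<3 .
\]
The left side has period one, so $\|f_n\|_\infty\le3A+A\le\rho$. Finally $f_n(k)=n_k+n_{k-1}$ for $|k|\le N$, with $n$ extended by zero. This is an integer. It vanishes at $k=0$ and is nonzero at the least $k$ with $n_k\ne0$. \qed

\subsection{Proof of Theorem~\ref{thm:line}(b)}
Put $X=\Z\cup E$ and fix $A\ge1$. Let $f\in\B$ be integer-valued on $X$ with $\|f\|_\infty\le2A$. Let $(H_L)$ be the statement that $f$ vanishes at the integers $|k|<L$ and on $E\cap[-L/2,L/2]$. We claim that $(H_L)$ implies $(H_{L+1})$ for all $L\ge L_0(A,E)$.

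Take $q=\lceil\log 2A\rceil$. For large $L$ we have $L\ge q$ and $n_E(L/2)\ge30\sqrt{qL}$. Then \eqref{eq:pred} with $N=L$ gives $|f(\pm L)|<1$, so $f(\pm L)=0$. Next, the function
\[
f(z)\Big/\Big(\sin\pi z\prod_{\xi\in E,\,|\xi|\le L/8}(z-\xi)\Big)
\]
is analytic in the square of half-side $L-\frac12$. By \eqref{eq:square} and the maximum principle,
\[
|f(t)|\le CA\Big(\frac{5L/8+1/2}{7L/8-1/2}\Big)^{n_E(L/8)},\qquad|t|\le\frac{L+1}2 .
\]
This is less than one for large $L$, which proves the claim.

So if $f$ vanishes on the finite set $X\cap[-L_0,L_0]$, it vanishes on $X$, and then $f=0$ by Proposition~\ref{prp:res}. Applying this to differences shows that only finitely many elements of $\B$ of norm at most $A$ are integer-valued on $X$. Hence there are countably many in all. Each nonconstant one is entire, and so takes integer values at only countably many points. Any $\tau$ outside the union of these sets works. \qed

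\subsection{Proof of Theorem~\ref{thm:line}(c)}
Let $Z$ consist of the points $|\xi|$, $\xi\in E$, and the integers at distance less than $1/2$ from them. Each interval $[j^2,(j+1)^2)$ contains at most $\kappa$ points of $Z$, for some $\kappa\ge1$. In this proof constants depend on $\kappa$ only. Let $L_1<L_2<\cdots$ be the integers that exceed $400\kappa^2$ and are not in $Z$. They are at distance at least $1/2$ from $Z$.

Fix $R\ge L_1$ and put $Z_R=Z\cap[0,R]$. For each $L=L_j$ we construct an even $\phi_L\in\B$ that vanishes on $Z_R$ and at the integers $|k|<L$, with
\begin{equation}\label{eq:phi}
\phi_L(L)=1,\qquad|\phi_L(t+\ii)|\le\frac C{1+(t-L)^2}\quad(t\ge0).
\end{equation}

\emph{Moving the zeros past $L$.} Let $z=t+\ii$ with $t\ge0$, and put
\[
s=|z-L|\ge1,\qquad U(x)=\log\Big|\frac{z^2-x^2}{L^2-x^2}\Big|.
\]
For $\xi\in Z_R$ with $\xi>L$, let $\mu_\xi$ be the unit mass at $\xi$. For $\xi<L$, put $\alpha=\alpha_\xi=\sqrt{L^2-\xi^2}$. Let $\mu_\xi$ be the image of the Cauchy measure $\alpha\,dv/(\pi(v^2+\alpha^2))$ under $v\mapsto\sqrt{L^2+v^2}$. Write $\zeta^2=z^2-L^2$ with $\im\zeta\ge0$. Poisson's formula gives
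\[
\int U\,d\mu_\xi=\log\frac{|\zeta+\ii\alpha|^2}{\alpha^2}\ge\log\frac{|\zeta^2+\alpha^2|}{\alpha^2}=U(\xi).
\]
Thus the finite measure $\mu=\sum_{\xi\in Z_R}\mu_\xi$ on $(L,\infty)$ satisfies $\sum_{\xi\in Z_R}U(\xi)\le\int U\,d\mu$.

Let $r=\lfloor\sqrt L\rfloor$. Using $\alpha_\xi\ge\sqrt{L(L-\xi)}$ and grouping the points between consecutive squares,
\[
\sum_{\xi<L}\frac1{\alpha_\xi}\le\frac\kappa{\sqrt L}\Big(2\sqrt2+\sum_{j=1}^{r-1}\frac1{\sqrt{r^2-j^2}}\Big)\le\frac{5\kappa}{\sqrt L}\le\frac14 .
\]
Let $I\subset(L,\infty)$ be an interval. By concavity of $\sqrt{x^2-L^2}$, we have $\mu_\xi(I)\le(\sqrt{2L|I|}+|I|)/\alpha_\xi$ for $\xi<L$. Also $I$ contains at most $\kappa(\sqrt{|I|}+2)$ points of $Z$, none of them in $(L,L+\frac12)$. Therefore
\begin{equation}\label{eq:mu}
\mu(I)\le\tfrac12|I|+C,\qquad\mu((L,x])\le C\sqrt{x-L}\quad(L<x\le L+2).
\end{equation}

\emph{Choosing integer poles.} Go through $a=L+2,L+4,\dots$ in order, and put $a$ into a set $\Lambda$ whenever $\mu((L,a])-\#(\Lambda\cap(L,a))\ge1$. Then $\Lambda$ is finite, and $W(x)=\mu((L,x])-\#(\Lambda\cap(L,x])$ is nonnegative. Let $a$ be the last rejected candidate not exceeding $x$, or $a=L$ if there is none. Then
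\[
W(x)\le1+\mu((a,x])-\lfloor(x-a)/2\rfloor .
\]
Together with \eqref{eq:mu} this gives $W(x)\le C\min\{1,\sqrt{x-L}\}$. For $x>L$ we have $|x+z|\ge|x-z|$, and so
\[
|U'(x)|\le\frac{2s}{|x-z|(x-L)}.
\]
This is at most $2/|x-z|+2/(x-L)$, and at most $4s/(x-L)^2$ when $x-L>2s$. The product $UW$ tends to zero at $L$ and at infinity. Integration by parts now yields
\[
\sum_{\xi\in Z_R}U(\xi)-\sum_{a\in\Lambda}U(a)\le\int U\,dW\le\int_L^\infty W|U'|\,dx\le p\log(2s)
\]
for an integer $p$ depending only on $\kappa$. Let $\Lambda'$ consist of the first $p+2$ of the numbers $L+1,L+3,\dots$. Each $a\in\Lambda'$ has $e^{-U(a)}\le2(a-L)/|z-a|\le C/s$. Define
\[
\phi_L(z)=\big(\sinc(z-L)+\sinc(z+L)\big)\prod_{\xi\in Z_R}\frac{z^2-\xi^2}{L^2-\xi^2}\prod_{a\in\Lambda\cup\Lambda'}\frac{L^2-a^2}{z^2-a^2}.
\]
The poles are simple and are cancelled by the first factor. The rational part is at most $C/s^2$ at $t+\ii$, so it also vanishes at infinity. Hence $\phi_L\in\B$, it has the required zeros, and \eqref{eq:phi} holds.

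\emph{Rounding.} Put $f_R=\sum_{L_j\le R}c_j\phi_{L_j}$. Take $c_1=1$ and choose $c_2,c_3,\ldots\in[-\frac12,\frac12]$ successively so that $f_R(L_j)\in\Z$. This is possible because later terms vanish at $L_j$. The even function $f_R$ vanishes on $Z_R$ and at the remaining integers of $[0,R]$. It is thus integer-valued on $(\Z\cup E)\cap[-R,R]$, with $f_R(0)=0$ and $f_R(L_1)=1$.

By \eqref{eq:phi} and symmetry, $|f_R|\le C$ on the line $\im z=1$. Hence $\|f_R\|_\infty\le Ce^\pi$, uniformly in $R$. A limit point as $R\to\infty$ is a nonconstant element of $\B$ that is integer-valued on $\Z\cup E$. \qed

\subsection{Proof of Theorem~\ref{thm:free}}
Let $J_0$, $C_2$ and $C_1$ be large absolute integers, fixed in this order below. The constants $c,c_0,C$ do not depend on them. Put
\begin{gather*}
J=J_0+\lceil\log_2(N\rho/\varepsilon)\rceil,\qquad K=C_1J^3,\qquad H=C_2K,\qquad P=2^JH,\\
\eta=1/(4J^2),\qquad\delta=\eta/20,\qquad n=\lceil2N/K\rceil+1\le2^J-2 .
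\end{gather*}
For $f\in\B$ with $\|f\|_\infty\le\rho$ we work with $u(x)=f(K(x-1)-N)$. Then $x\in[1,n]$ covers $[-N,N]$, and $|u'(z)|\le\pi K\rho e^{\pi K|\im z|}$.

\emph{Step 1: the clusters.} Define
\[
\sigma(x)=\cos\pi x+\eta\sum_{j=1}^J2^{-j}\sin(\pi x)\cot(\pi x/2^j).
\]
The $j$th term of the sum is an average of cosines with frequencies in $[0,\pi]$. At an integer $k$ it equals $1$ if $2^j\mid k$ and $0$ otherwise. Hence $(-1)^k\sigma(k)=1+\eta v(k)$, where the \emph{rank} $v(k)$ counts the $j\in\{1,\dots,J\}$ with $2^j\mid k$.

Also $|\sigma(z)-\cos\pi z|\le e^{\pi|\im z|}/(4J)$. For large $J_0$, Rouch\'e's theorem gives exactly one zero $x_k$ of $\sigma$, necessarily real, in each disc $|z-k-\frac12|<\frac18$. Outside these discs $|\sigma(z)|\ge c_0e^{\pi|\im z|}$. On $\R$ we have $|\sigma|\le2$ and $|\sigma'|\le2\pi$.

On the gap $I_k=[x_{k-1},x_k]$ the sign of $\sigma$ is $(-1)^k$. There $|\sigma(k+s)|\le1-2s^2+\eta v(k)+\pi\eta J|s|$. Maximizing over $s$, and using $|\sigma'|\le2\pi$ for the lower bound, we get
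\begin{equation}\label{eq:rank}
|\sigma|\le1+\eta\big(v(k)+\tfrac13\big)\ \text{ on }I_k,\qquad|\sigma|\ge1+\eta\big(v(k)-\tfrac13\big)\ \text{ on }[k-\delta,k+\delta].
\end{equation}

\emph{Step 2: screening off the exterior.} Let $\mathbb D$ be the closed disc with diameter $[-\frac14,n+1]$. Put $\Gamma=J+\log H+4$ and
\[
w(z)=\frac{z+1/4}{n+1-z},\qquad Q(z)=\prod_{|l|\le H\Gamma}\frac{w(z)-e^{l/H}}{w(z)+e^{l/H}} .
\]
Then $Q$ is analytic on $\mathbb D$, has modulus one on $\partial\mathbb D$, and has simple real zeros $\zeta_l$.

For $x\in[-\frac18,n+\frac34]$, the number $s=\log w(x)$ satisfies $|s|\le J+3$. Thus $|Q(x)|$ is within absolute constant factors of
\[
\Theta(s)=\prod_{l\in\Z}\Big|\tanh\frac{s-l/H}2\Big|,
\]
since the omitted factors have total logarithm $O(He^{J+3-\Gamma})=O(1)$. The function $\Theta$ is even and has period $1/H$. Let $\theta=\prod_{l\ge1}\tanh^2(l/2H)\le2^{-H}$. For $0\le s\le1/2H$,
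\[
\theta\tanh\frac s2\,\tanh\frac1{4H}\le\Theta(s)\le\theta .
\]
The lower bound follows from monotonicity of $\tanh$. The upper bound follows by pairing $l$ with $-l$, since $\log\tanh$ is concave.

So $|Q|\le C\theta$ on $[-\frac18,n+\frac34]$. Moreover $(\log w)'\ge2^{-J}$ there. For $0\le k\le n$ we can therefore choose
\[
\alpha_k^-\in[k-\delta,k-\tfrac\delta2],\qquad\alpha_k^+\in[k+\tfrac\delta2,k+\delta],\qquad\text{with }|Q(\alpha_k^\pm)|\ge P^{-C}\theta .
\]

\emph{Step 3: coalesced samples.} Let $Y(z)=\prod_{k=0}^n(z-x_k)^{K-1}\prod_l(z-\zeta_l)$. Assume that
\begin{equation}\label{eq:ideal}
u'/Y\text{ is entire, and $u$ is integer-valued at the zeros of }Y .
\end{equation}
We show by induction on $j=0,\dots,J-1$ that $|u'|\le4^{-J-1}$ on every $I_k$ with $1\le k\le n$ and $v(k)\le j$. Assign to each $k\in\{0,\dots,n\}$ a node as follows.
\begin{itemize}
\item If $v(k)<j$, then $u$ varies by less than one on $I_k$, by the induction hypothesis. It thus takes the same value at all zeros of $Y$ in $I_k$. Rolle's theorem gives a zero of $u'$ in $I_k$ that is not a zero of $Y$. This is the node.
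\item If $v(k)>j$, the node is $\alpha_k^-$.
\item If $v(k)=j$, the node is $\alpha^+_{k-2^j}$. Here $k-2^j\ge0$ has rank greater than $j$.
\end{itemize}
Let $\Pi$ be the monic polynomial with these $n+1$ zeros, and let $\Xi(z)=\prod_{k=0}^n(z-x_k)$. Define $\Pi^*$ and $\Xi^*$ from $|\Pi|$ and $|\Xi|$ by replacing each factor $|z-a|$ with $\max\{|z-a|,\delta\}$.

The intervals $[k-2^j,k]$ with $v(k)=j$ are disjoint. Hence the counting functions of the zeros of $\Pi$ and of $\Xi$ differ by at most two. For $z\in\mathbb D$, the function $a\mapsto\log\max\{|z-a|,\delta\}$ has total variation at most $C\log P$ on $[-\frac14,n+1]$. Integration by parts gives
\begin{equation}\label{eq:compare}
P^{-C}\le\Pi^*/\Xi^*\le P^C\quad\text{on }\mathbb D .
\end{equation}

By \eqref{eq:ideal}, the function $\Phi=u'\,\Xi/(\sigma^KQ)$ is analytic on $\mathbb D$ and vanishes at the nodes of the first kind. For $x\in[x_0,x_n]$, Hermite's interpolation formula reads
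\[
\Phi(x)=\sum_\alpha\frac{\Phi(\alpha)}{\Pi'(\alpha)}\frac{\Pi(x)}{x-\alpha}+\frac{\Pi(x)}{2\pi\ii}\oint_{\partial\mathbb D}\frac{\Phi(z)\,dz}{\Pi(z)(z-x)},
\]
where $\alpha$ runs over the nodes of the other two kinds. Put $b=1+\eta(j+\frac23)\le2$. We estimate the terms.
\begin{itemize}
\item Each such $\alpha$ is at distance at least $\delta$ from all other nodes, so $|\Pi'(\alpha)|\ge\Pi^*(\alpha)$. By \eqref{eq:rank}, $|\sigma(\alpha)|\ge b$. Step 2 and \eqref{eq:compare} then give $|\Phi(\alpha)/\Pi'(\alpha)|\le P^Cb^{-K}/\theta$.
\item On $\partial\mathbb D$ we have $|\Pi|=\Pi^*$, $|Q|=1$ and $|\sigma|\ge c_0e^{\pi|\im z|}$. Hence $|\Phi/\Pi|\le P^Cc_0^{-K}$ there, while $|z-x|\ge3/8$.
\item Both $|\Pi(x)|$ and $|\Pi(x)/(x-\alpha)|$ are at most $\Pi^*(x)/\delta\le P^C\Xi^*(x)$. The bounds on $\sigma$ and $\sigma'$ give $|\sigma(x)|\,\Xi^*(x)\le C|\Xi(x)|$.
\end{itemize}
Since $|Q(x)|\le C\theta$, these estimates combine to
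\[
|u'(x)|\le P^C|\sigma(x)|^{K-1}\big(b^{-K}+\theta c_0^{-K}\big).
\]
Fix $C_2$ so that $\theta c_0^{-K}\le2^{-K}\le b^{-K}$. On a gap of rank at most $j$, \eqref{eq:rank} gives $|\sigma|\le b-\eta/3\le be^{-\eta/6}$. On such a gap, therefore,
\[
|u'|\le P^Ce^{-\eta K/6}=(2^JC_1C_2J^3)^Ce^{-C_1J/24}\le4^{-J-1},
\]
once $C_1$ is large. This completes the induction. Every $k$ with $1\le k\le n$ has rank at most $J-1$, so
\begin{equation}\label{eq:flat}
|u-u(x_0)|\le(n+1)4^{-J-1}\le\varepsilon/4\quad\text{on }[x_0,x_n]\supset[1,n].
\end{equation}

\emph{Step 4: distinct samples.} For each zero $a$ of $Y$, of multiplicity $p$, take the points $a,a+h,\dots,a+ph$. The resulting set $X_h$ has at most
\[
(n+1)K+2(2H\Gamma+1)=2N+O(J^4)
\]
elements. We claim that for some $h>0$, every $u$ as above that is integer-valued on $X_h$ satisfies $|u-u(x_0)|\le\varepsilon$ on $[1,n]$.

Otherwise there are counterexamples $u_h$ with $h\to0$. Once $\pi K\rho h<1$, each $u_h$ is constant on each group of $p+1$ points, so $u_h'$ has $p$ zeros between them. By compactness and Hurwitz's theorem, a limit point $u$ satisfies \eqref{eq:ideal}. It also satisfies $\max_{[1,n]}|u-u(x_0)|\ge\varepsilon$, which contradicts \eqref{eq:flat}.

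Take $X=K(X_h-1)-N$ and apply the claim to $f=(g_1-g_2)/2\lambda$, with $\nu=u(x_0)$. \qed

\end{document}
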